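# Who Consolidates? A Square-Root Law for Ethereum's Effective-Balance Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Ethereum raised its maximum effective balance so that large operators could merge their validator identities. We ask who does so in the restructuring game of Zhang and Wang (2026), where costs are linear-quadratic and identities are free. We consider outcomes in which each validator holds less than two-thirds of the total stake $S$. A *consolidator* runs fewer identities than its stake permits and leaves at least one activation threshold $\underline r$ of its budget unstaked.

Suppose that, in a pure equilibrium, the consolidators other than the largest hold a fixed share $\xi>0$. Whatever the costs and the cap, no consolidator stakes more than $(1+o(1))\sqrt{(1+2/\xi)S\underline r}$ as $S/\underline r\to\infty$, and the constant is optimal. We also give a closed-form test of whether one observation of stakes, identity counts, and budgets is a pure equilibrium for some costs. The test is necessary for caps of at least $2\underline r$ and sufficient under a headroom condition. The size bound extends to mixed equilibria for validators that always consolidate and never exceed a one-third share. For given costs, deciding whether a pure equilibrium exists is NP-hard under every cap above the threshold.

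## 1 Introduction

Until 2025, an Ethereum validator identity carried at most 32 ETH of effective balance. EIP-7251 raised this cap to 2,048 ETH and kept the 32 ETH activation threshold. The aim was a smaller identity set, and most of the reduction had to come from large operators.

Zhang and Wang (2026) model the resulting decision in two stages. Validators first choose how many identities to operate and then compete in stake. The authors prove that the second stage has a unique equilibrium and that the first has a mixed equilibrium. Their designer cares about the identity count, which they compute for examples, for one symmetric family of equilibria, and in a simulation with assumed costs.

Our question is which validators can consolidate in equilibrium when nothing is known about their cost coefficients. Identities affect neither rewards nor costs directly, so one might expect any pattern to be possible. However, each identity commits its owner to one threshold of stake. A validator that merges identities gives up this commitment and retreats when a rival expands. A large rival then gains by splitting and rounding its own stake upward.

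**Our contribution.** We determine when this incentive rules out consolidation for all costs. Throughout, equilibrium shares are below two-thirds, as Zhang and Wang assume. The size limits concern validators with spare funds.

The limits are small. With 32 million ETH staked, at most one validator above 1.3% can be a consolidator in a pure equilibrium. All active validators can be consolidators only if none stakes more than 56,000 ETH.

The results are as follows:

- We give one explicit inequality per validator that tests whether an observed profile is a pure equilibrium for some costs. The test is exact when the cap is at least twice the threshold and a headroom condition holds (Theorem 1).
- We prove a square-root bound on the size of consolidators, with optimal constants (Theorem 2 and Corollary 1). For stakes that are multiples of the threshold, with ample budgets and cap, we determine the largest consolidated share up to a vanishing error (Theorem 3).
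- We extend the bound to mixed equilibria for validators that consolidate with probability one and never exceed a one-third share. Probability close to one is not enough (Theorem 4 and Proposition 1).
- We show that pure equilibria need not exist, and that deciding existence is NP-hard for every cap above the threshold (Theorem 5).

**Paper structure.** Section 2 recalls the game. Section 3 gives the test, and Section 4 derives the limits on consolidation. Section 5 treats known costs, and Section 6 discusses the results. The appendices contain all proofs.

### 1.1 Related Work

Commitment to a lower bound on output is studied by Saloner (1987) and Romano and Yildirim (2005). Bade et al. (2009) and Bizzotto et al. (2022) characterize two-player outcomes under commitment to intervals. Mitraille and Moreaux (2013) study identical firms that commit through inventories.

The closest result is due to Matsumura (1999). When firms choose when to produce, at most one of them follows in a pure equilibrium. Our deviation is the one behind that result, in which one follower commits against another. Here commitments come in indivisible units and rounding is costly, so many followers can coexist. We determine how large they can be and how much they can hold, uniformly over costs.

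Carvajal et al. (2013) test the Cournot model without knowing costs, using several observations. In the restructuring game, one observation already has testable content. Our reduction to an extremal cost with the same marginal value follows a method of Johari and Tsitsiklis (2004).

When the cap equals the threshold, the game is an integer Cournot game. Such games have pure equilibria under strategic substitutes (Dubey et al., 2006). Kinks in residual demand are a known cause of non-existence (Borenstein et al., 2000), and our constructions use them. He et al. (2024) prove hardness for Tullock contests with increasing returns, whereas our costs are convex.

Empirically, Benseddik et al. (2026) find that a quarter of stake used the new credentials after eleven months, with lower relative adoption among staking providers. They emphasize operational barriers. The obstacle studied here is strategic.

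## 2 Preliminaries and Model

### 2.1 Preliminaries

**The restructuring game.** We measure stake in units of the activation threshold, so $\underline r=1$. The cap is $\rho=\bar r/\underline r\in(1,\infty]$, and Ethereum has $\rho=64$. Validator $i$ has budget $B_i$ and payoff

$$V_i(Q_i;Q_{-i})=Q_i\,p(Q_i+Q_{-i})-C_i(Q_i),\qquad p(z)=\frac{\alpha}{\sqrt z},\qquad C_i(q)=c_iq+\frac{\kappa_i}{2}q^2,$$

where $c_i>0$ and $\kappa_i\ge0$. Validators simultaneously choose counts $L_i\in\{0,\dots,\lfloor B_i\rfloor\}$. They observe the counts and then simultaneously choose stakes in

$$I_i(L_i)=[L_i,\,b_i^{L_i}],\qquad b_i^L=\min\{B_i,\rho L\},\qquad I_i(0)=\{0\}.$$

**The reset.** The marginal reward at stake $q$ and total $z$ is $\mathcal M(q,z)=p(z)\left(1-\frac{q}{2z}\right)$. Solving $\mathcal M(q,z)=C_i'(q)$ and projecting gives the *demand*

$$Q_{i,L}(z)=\operatorname{proj}_{I_i(L)}\phi_i(z),\qquad \phi_i(z)=\frac{z\,[p(z)-c_i]}{p(z)/2+\kappa_iz}.$$

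Zhang and Wang (2026, Corollary 1) show that each nonzero count profile has a unique stake equilibrium, called its *reset*. Its total $S$ is the unique solution of $\sum_iQ_{i,L_i}(z)=z$, and its stakes are $Q_{i,L_i}(S)$.

Below, *equilibrium* means Nash equilibrium of the count game with reset payoffs. A profile is *admissible* if every share $x_i=Q_i/S$ is below $2/3$. We call validator $i$ *cheap* if $\kappa_i=0$ and $c_i<\frac12p(\sum_jB_j)$.

**Lemma 1 (Reset comparisons).**

*(a) Aggregate demand exceeds $z$ exactly when $z$ is below the reset total, and the reset is continuous in the cost coefficients. Both statements remain true if $c_i=0<\kappa_i$ is allowed.*

*(b) If $x_j<2/3$ at a reset, then $Q_{j,L_j}(z)\le Q_j$ for $z\ge S$. If also $C_j'(Q_j)=\mathcal M(Q_j,S)$, then $\phi_j(z)\le Q_j$ for $z\ge S$.*

*(c) Suppose all opponents of $i$ have shares below $2/3$. Raising its count to $L'$ gives $i$ at least $\max_{q\in I_i(L')}V_i(q;Q_{-i})$, where $Q_{-i}$ is the opponents' original stake.*

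*(d) A cheap validator has $\phi_i(z)>z$ for $z\le\sum_jB_j$, so it stakes $b_i^{L_i}$ whenever it is active. Its best counts are those that maximize this stake.*

### 2.2 Model

A *snapshot* lists budgets $B_i$, counts $L_i$, and admissible stakes $Q_i\in I_i(L_i)$. It does not list costs.

**Definition 1 (Rationalizability).** A snapshot is *rationalizable* if some coefficients $c_i>0$ and $\kappa_i\ge0$ make $\mathbf L$ a pure equilibrium with reset $\mathbf Q$.

**Definition 2 (Validator types).** An active validator is

- *exhausted* if $Q_i=B_i$,
- *committed* if $Q_i=L_i<B_i$,
- *flexible* if $L_i<Q_i<B_i$.

A flexible validator is a *consolidator* if $L_i+1\le Q_i\le B_i-1$.

A committed validator keeps exactly 32 ETH on each identity, as under the old cap. A consolidator could spread its present stake over more identities, and it could also afford to stake one more threshold.

## 3 Equilibrium Characterization

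In equilibrium, a flexible validator reveals its marginal cost at the observed stake. The steepest schedule with that marginal cost is $\hat\kappa_jq^2/2$. Its coefficient and its unconstrained demand at total $wS$ are

$$\hat\kappa_j=\frac{p(S)(1-x_j/2)}{Q_j},\qquad \hat\phi_j(wS)=\frac{Q_j\,w}{x_j/2+(1-x_j/2)\,w^{3/2}}.\tag{1}$$

This schedule makes the validator retreat as little as possible when a rival expands. It also makes the validator's own expansion as expensive as possible. Both effects favor stability.

For a set $F$ of flexible validators, define the reference stake of $i$'s opponents by

$$R_i^F(z)=\sum_{j\in F\setminus\{i\}}\max\{L_j,\hat\phi_j(z)\}+\sum_{j\notin F\cup\{i\}}Q_j.$$

We omit the superscript when $F$ contains all flexible validators. Let $k_i=\lfloor Q_i\rfloor+1$ be the least count that forces $i$ to expand, and put

$$t_i=\frac{k_i}{Q_i},\qquad z_i=S\left(\frac{t_i}{1+(1-x_i/2)(t_i^2-1)/2}\right)^2.$$

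Under the steepest schedule, $i$ is indifferent between its current payoff and staking $k_i$ at total $z_i$.

**Definition 3 (Test and headroom).** A snapshot *passes the test* if

$$k_i+R_i(z_i)>z_i\qquad\text{for every flexible } i \text{ with } k_i\le B_i.\tag{2}$$

It has *headroom* if $b_j^{L_j}\ge Q_j/(1-\bar x)$ for every flexible $j$. Here $\bar x$ is the largest share of a committed validator, or zero if there is none.

**Theorem 1 (Rationalizable snapshots).**

*(a) If $\rho\ge2$, every rationalizable snapshot passes the test.*

*(b) For any cap, a snapshot with headroom that passes the test is rationalizable.*

*Proof (Sketch).* Under any costs consistent with the snapshot, moving to $k_i$ gains more than under the steepest schedules. Inequality (2) says that the latter gain is negative. Conversely, under those schedules each payoff is single-peaked in own stake, even after the opponents respond. One inequality therefore covers all larger counts, and each committed validator can be placed at its peak. Appendix B gives the full argument. ∎

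Headroom is automatic when no validator is committed. It also holds when every flexible validator could triple its stake without changing its count.

## 4 Limits of Consolidation

### 4.1 The Square-Root Law

Let $\mathcal C$ be the set of consolidators, and define

$$s(x)=\frac{x(2-3x)}4,\qquad \sigma_i=\sum_{j\in\mathcal C\setminus\{i\}}s(x_j).$$

The quantity $\sigma_i$ is the least rate at which the other consolidators withdraw as total stake rises.

**Theorem 2 (Size of consolidators).** *For any costs and any cap, every consolidator in an admissible pure equilibrium satisfies*

$$\frac{Q_i^2}{S}\cdot\frac{\sigma_i}{1+\sigma_i}<1+\frac{x_i}2.\tag{3}$$

*If the largest consolidator has share $x$ and the others have total share $\xi$, then $x^2\xi<13/S$.*

The two sides of (3) compare a benefit with a cost. When $i$ commits one more unit, the other consolidators withdraw a fraction of it, at least about $\sigma_i/(1+\sigma_i)$. Each unit withdrawn is worth $p(S)Q_i/(2S)$ to $i$. Leaving its optimum by one unit costs $i$ at most about $p(S)/(2Q_i)$. The benefit grows with size and the cost shrinks.

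**Corollary 1 (Sharp thresholds).** *Consider admissible pure equilibria with $S\to\infty$, and define $\xi$ as in Theorem 2.*

*(a) If $\xi\to\xi_0>0$, no consolidator stakes more than $(1+o(1))\sqrt{(1+2/\xi_0)S}$.*

*(b) If all active validators are consolidators, none stakes more than $(1+o(1))\sqrt{3S}$.*

*(c) The second-largest consolidator has share at most $(1+o(1))(2/S)^{1/3}$.*

*Each bound is asymptotically attained under every fixed cap $\rho>1$.*

### 4.2 The Largest Consolidated Share

We next fix the stakes and ask how much of the total can belong to consolidators. Write $x(T)=\sum_{i\in T}x_i$ and

$$\xi^*=\max\Big\{x(T):\ Q_i\ge2\ \text{ and }\ Q_i^2\,x(T)\le\big(2+x(T)\big)S\ \text{ for all } i\in T\Big\}.$$

**Theorem 3 (Maximal consolidation).** *Let $\rho\ge6$. Fix admissible integer stakes and budgets $B_i\ge3Q_i$. Over all costs and all pure equilibria with these stakes, the largest total share of consolidators is*

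$$\max\Big\{\max_ix_i,\ \xi^*\Big\}+O(S^{-1/3}),$$

*where the implied constant is absolute.*

Thus the best case is essentially either one large consolidator or a group of small ones. Every other active validator in Theorem 3 runs one identity per 32 ETH.

**Example 1 (Equal validators).** Take $\rho=64$, ample budgets, and 32 million ETH, so that $S=10^6$. With 625 equal stakes, all validators can be consolidators. With 100 equal stakes, three can be, but four cannot. For four, the left side of (3) exceeds $1.45$ and the right side is $1.005$. The two possible cases follow from Theorem 1(b) and Lemma 4(b) in Appendix B.

### 4.3 Mixed Equilibria

Zhang and Wang guarantee only a mixed equilibrium, so we also consider randomized counts. Randomization makes the total uncertain, which gives flexibility an option value. This value does not protect a validator whose minimum stake never comes close to binding.

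**Theorem 4 (Sure consolidation).** *Consider a mixed equilibrium whose support contains only admissible profiles. Let $\mathcal C$ now be the set of validators that are consolidators with share at most $1/3$ at every profile in the support. Then (3) holds for every $i\in\mathcal C$ at the profile where each validator plays the largest count in its support.*

A small risk of a fall in the unit reward can instead sustain consolidation by large validators.

**Proposition 1 (Probability one is needed).** *For every $\epsilon\in(0,1/10]$ there is $\gamma>0$ with the following property. There are uncapped games, with arbitrarily large total stake, that have a mixed equilibrium supported on two admissible profiles. One profile has probability $1-\epsilon$ and contains at least two consolidators with shares in $[\gamma,1/3]$.*

Appendix C proves the results of this section.

## 5 Known Costs

Theorem 1 passes from counts to costs by a closed-form test. The reverse direction is intractable.

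**Theorem 5 (Hardness).** *Fix any $\rho\in(1,\infty]$. Given $\alpha$, budgets, and costs as rational numbers in binary, it is NP-hard to decide whether a pure equilibrium exists. The same holds for admissible pure equilibria. In particular, some games have no pure equilibrium.*

*Proof (Sketch).* We reduce from Subset Sum. Each item is a validator whose split adds stake in proportion to its weight. A few small validators absorb part of this stake. They are chosen so that splitting pays unless the split weights already sum to the target. If every item splits, a marginal entrant leaves and the items merge again. Appendix D gives the construction. ∎

For $\rho\ge2$, all but two validators in the reduction have budgets of at most 64 ETH. Each item only decides between one identity and two.

## 6 Discussion

In this game, a higher cap permits consolidation but does not make it stable among large validators with spare funds. The bound in Theorem 2 contains neither the cap nor the reward coefficient. For given stakes, the only protocol parameter in it is the activation threshold, and lowering the threshold tightens the bound.

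The test also makes the model falsifiable. If two large operators are observed to consolidate while holding spare funds, no cost coefficients make that observation a pure equilibrium. The explanation must then involve randomization or something the model omits, such as per-identity costs, compounding, or reward uncertainty. The gains behind (3) can be small, so such additions may matter. The bound does not apply to a provider that stakes all its deposits, because that provider is exhausted.

Two questions remain open. We do not characterize rationalizable snapshots without headroom. Our reduction also uses exponentially large numbers, so it does not exclude a pseudo-polynomial algorithm.

## A Proof of Lemma 1

(a) The ratio

$$\frac{\phi_i(z)}z=\frac{1-c_i\sqrt z/\alpha}{1/2+\kappa_iz^{3/2}/\alpha}$$

is strictly decreasing where it is positive, including when $c_i=0<\kappa_i$. So are $L/z$ and $b_i^L/z$. Hence each active validator's demand share is strictly decreasing in $z$. It is also jointly continuous in $z$ and the coefficients. Both claims follow.

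(b) We have $\partial_z\mathcal M(q,z)=-\frac{p(z)}{2z}\left(1-\frac{3q}{2z}\right)$, so $\mathcal M(Q_j,z)\le\mathcal M(Q_j,S)$ for $z\ge S$. If $\mathcal M(Q_j,S)\le C_j'(Q_j)$, this gives $\phi_j(z)\le Q_j$. Otherwise $Q_j$ is the upper endpoint of its interval.

(c) Both endpoints of $i$'s interval weakly rise, so the total weakly rises by (a). The opponents' stakes weakly fall by (b). Validator $i$ best responds to the new stakes, and its payoff is nonincreasing in $Q_{-i}$.

(d) Here $\phi_i(z)=2z(1-c_i/p(z))>z$. Suppose a higher count raises the stake from $Q$ to $Q'$, with new total $z'$. The total weakly rises and the opponents' shares weakly fall, so $i$'s share rises from $x$ to some $x'\ge x$. Its reward $\alpha\sqrt{xQ}$ increases by at least

$$\alpha\sqrt{x'}\,\big(\sqrt{Q'}-\sqrt Q\big)\ge\tfrac12p(z')(Q'-Q)>c_i(Q'-Q).$$

Counts that give the same stake give the same reset. ∎

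## B Proofs in Section 3

Fix a snapshot and a set $F$ of flexible validators. The ratio $R_i^F(z)/z$ decreases strictly from $\infty$ to $0$. For each $q\ge0$, the equation $q+R_i^F(z)=z$ therefore has a unique root $Z_i^F(q)$. The left side exceeds $z$ exactly below this root, and $Z_i^F(Q_i)=S$. Define

$$\pi_i^F(q)=q\,p\big(Z_i^F(q)\big),\qquad G_i^F=\pi_i^F(k_i)-\pi_i^F(Q_i)-\frac{\hat\kappa_i}2\big(k_i^2-Q_i^2\big).$$

By the definition of $z_i$, we have $G_i<0$ exactly when $Z_i(k_i)>z_i$. Thus (2) is equivalent to $G_i<0$.

### B.1 The Gain from Commitment

We use the first-order condition

$$C_j'(Q_j)=\mathcal M(Q_j,S)=\hat\kappa_jQ_j.\tag{4}$$

**Lemma 2.** *Consider a pure or mixed equilibrium supported on admissible profiles. If $L_j+1\le Q_j<B_j$ at every profile in the support, then (4) holds at every such profile.*

*Proof.* Since $Q_j>L_j$, the marginal payoff is nonnegative. After $j$ adds one identity, $Q_j$ and slightly larger stakes are feasible. By Lemma 1(c), this change never lowers $j$'s payoff. It raises the payoff at every profile where the marginal payoff is positive, so no such profile is in the support. ∎

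**Lemma 3.** *Suppose the snapshot is a reset for some costs and all members of $F$ satisfy (4). If $i\in F$ and $k_i\le B_i$, then $i$ gains strictly more than $G_i^F$ by choosing count $k_i$.*

*Proof.* For $j\in F$, condition (4) gives

$$C_j'(q)-\hat\kappa_jq=c_j(1-q/Q_j).\tag{5}$$

Let $z\ge S$. The proof of Lemma 1(b) shows that $\hat\phi_j(z)\le Q_j$. By (5), the true marginal cost at $\hat\phi_j(z)$ is at least the marginal reward, so $\phi_j(z)\le\hat\phi_j(z)$. Validators outside $F$ demand at most $Q_j$. The opponents' total demand is therefore at most $R_i^F(z)$.

With count $k_i$, validator $i$ demands exactly $k_i$ at every $z\ge S$. The new total lies in $[S,Z_i^F(k_i)]$, so its reward is at least $\pi_i^F(k_i)$. By (5) and $c_i>0$, its cost rises by strictly less than $\hat\kappa_i(k_i^2-Q_i^2)/2$. ∎

Write $f(\xi)=\xi/(2+\xi)$.

**Lemma 4.** *Let $i\in F$.*

*(a) Suppose $F$ consists of consolidators, and let $\sigma=\sum_{j\in F\setminus\{i\}}s(x_j)$. If $Q_ix_i\,\sigma/(1+\sigma)\ge1+x_i/2$, then $G_i^F\ge0$.*

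*(b) If $Q_i$ is an integer, $k_i\le2S/3$, and $k_ix_i\,f\big(x(F\setminus\{i\})\big)<1$, then $G_i^F<0$.*

*Proof.* Drop the index $i$. Let $\delta=k-Q\in(0,1]$, $\Delta=Z^F(k)-S>0$, and $u=\Delta/S$. The opponents withdraw $A=\delta-\Delta\ge0$. We have

$$\frac{G^F}{p(S)}=k(1+u)^{-1/2}-Q-\Big(1-\frac x2\Big)\Big(\delta+\frac{\delta^2}{2Q}\Big).$$

Since $0\le(1+u)^{-1/2}-1+u/2\le3u^2/8$,

$$\frac{2S}{p(S)}\,G^F=kA-\Big(\frac1x+\frac12\Big)\delta^2+e,\qquad 0\le e\le\frac{3k}{4S}\,\delta^2.\tag{6}$$

(a) Substituting $(1+u)^{3/2}\ge1+3u/2$ in (1) gives

$$Q_j-\hat\phi_j(S+\Delta)\ge\frac{s(x_j)\Delta}{1+3u/2}\ge s(x_j)\,\Delta\,\frac Qk.$$

The last step uses $\Delta\le\delta$ and $Q<2S/3$. The right side is below $1\le Q_j-L_j$, so $j$ withdraws at least this much. Hence $kA\ge\sigma Q(\delta-A)$, which implies $kA\ge Q\delta\,\sigma/(1+\sigma)$. The hypothesis now gives $kA\ge(1/x+1/2)\delta$, and (6) is nonnegative.

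(b) From (1), $\hat\phi_j(S+\Delta)\ge Q_j(1+u)^{-1/2}\ge Q_j-x_j\Delta/2$. With $\xi=x(F\setminus\{i\})$ and $\delta=1$, this gives $A\le\xi(1-A)/2$, or $A\le f(\xi)$. Since $e\le1/2$, expression (6) is at most $kf(\xi)-1/x<0$. ∎

### B.2 Single-Peaked Payoffs

**Lemma 5.** *For every $F$, active $i$, and $\kappa>0$, the function $\pi_i^F(q)-\kappa q^2/2$ first strictly increases and then strictly decreases on $q\ge0$. Moreover, $\pi_i^F$ is differentiable at $Q_i$, with derivative at least $\hat\kappa_iQ_i$.*

*Proof.* Parametrize $q>0$ by $z=Z_i^F(q)$, and put $x=q/z$ and $d_j=\hat\phi_j(z)/z$. Differentiating (1) gives $\hat\phi_j'(z)=-s(d_j)$. Hence $dq/dz=1+\sigma(z)$, where $\sigma(z)$ sums $s(d_j)$ over those $j\in F\setminus\{i\}$ with $\hat\phi_j(z)>L_j$.

These $d_j$ sum to less than one, and $s(d)\ge-d/4$ on $[0,1]$. Thus $1+\sigma\ge3/4$. Apart from finitely many kinks,

$$\frac{(\pi_i^F)'(q)}{q}=\frac{p(z)}z\left[\frac1x-\frac1{2(1+\sigma)}\right].\tag{7}$$

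The bracket is positive. Since $x=1-R_i^F(z)/z$ and every opponent's share decreases, $dx/dz\ge\sum_j|d_j'(z)|$ over the same set of $j$. Also $|s'|\le1$ on $[0,1]$, so $|\sigma'|\le dx/dz$. The derivative of the bracket is therefore at most $(-1+8/9)\,dx/dz<0$.

At a kink, the derivative of some $\max\{L_j,\hat\phi_j\}$ jumps up. Then $\sigma$ and the bracket jump down. Thus (7) is strictly decreasing, and it runs from $\infty$ to $0$. It crosses $\kappa$ once, which proves the first claim.

There is no kink at $z=S$, because $L_j<Q_j$ for $j\in F$. Admissibility gives $\sigma(S)\ge0$, and (7) yields the second claim. ∎

### B.3 Proof of Theorem 1

**Necessity.** Let $j$ be flexible. If $Q_j<\rho L_j$, its stake is interior and (4) holds. Otherwise $Q_j=\rho L_j\ge L_j+1$, and Lemma 2 gives (4). Lemma 3 then shows that $G_i<0$ for every flexible $i$ with $k_i\le B_i$.

**Sufficiency.** Give inactive validators $c_i>\alpha$, so entry is unprofitable. Make exhausted validators cheap, so Lemma 1(d) rules out their deviations. For the others, set

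$$c_i=\varepsilon,\qquad\kappa_i=\kappa_i^0-\frac{\varepsilon}{Q_i},\qquad
\kappa_i^0=\begin{cases}\hat\kappa_i,& i\text{ flexible},\\ \pi_i'(Q_i)/Q_i,& i\text{ committed}.\end{cases}$$

The marginal cost at $Q_i$ does not depend on $\varepsilon$. Flexible validators satisfy (4). Committed validators have nonpositive marginal payoff at their lower bounds, by Lemma 5. Thus $\mathbf Q$ is the reset.

Whether $\mathbf Q$ remains the reset after a deviation also does not depend on $\varepsilon$. We show that every deviation by a flexible or committed validator that changes the reset is strictly unprofitable at $\varepsilon=0$. There are finitely many deviations, so Lemma 1(a) then gives the result for small $\varepsilon>0$.

Let $\varepsilon=0$, and let $i$ deviate to count $k$, producing stake $q$ and total $z$. If $q=Q_i$, market clearing gives $z=S$ and the reset is unchanged. So assume $q\ne Q_i$.

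Let $F$ consist of the flexible opponents with $\hat\phi_j(z)\le b_j^{L_j}$. Each of them stakes $\max\{L_j,\hat\phi_j(z)\}$, and every other opponent stakes at least $Q_j$. Hence $z\ge q+R_i^F(z)$, so $z\ge Z_i^F(q)$. The deviation therefore earns at most

$$W^F(q)=\pi_i^F(q)-\kappa_i^0q^2/2,$$

while the current payoff is $W^F(Q_i)$.

*Case 1: $i$ is flexible and $q<Q_i$.* By Lemma 5, $W^F$ is strictly increasing up to $Q_i$.

*Case 2: $i$ is flexible and $q>Q_i$.* A count with $Q_i\in I_i(k)$ would leave the reset unchanged. Hence $q\ge k\ge k_i$ and $z\ge S$. Then $\hat\phi_j(z)\le Q_j$, so $F$ contains all flexible opponents. The test gives $W^F(k_i)<W^F(Q_i)$. Thus $k_i$ lies beyond the peak, and $W^F(q)\le W^F(k_i)$.

*Case 3: $i$ is committed.* Put $y=1-x_i$. For a flexible opponent $j$, we have $x_j\le y$ and

$$\frac{x_j}2+\Big(1-\frac{x_j}2\Big)y^3\le\frac y2+\Big(1-\frac y2\Big)y^3\le y.$$

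By (1), $j$ demands at least $yQ_j$ at the candidate total $y^2S$. So does a committed opponent, and so does an exhausted one by Lemma 1(d), since $yQ_j\le y^2S$. These demands sum to at least $y^2S$, so $z\ge y^2S$.

For $y^2\le w\le1$, equation (1) and headroom give $\hat\phi_j(wS)\le Q_j/\sqrt w\le Q_j/y\le b_j^{L_j}$. For $w\ge1$ we have $\hat\phi_j(wS)\le Q_j$. Again $F$ contains all flexible opponents. The choice of $\kappa_i^0$ places the peak of $W^F$ at $Q_i$. ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 2

Consolidators satisfy (4) by Lemma 2, and they have $k_i\le B_i$. If (3) failed, Lemmas 3 and 4(a) with $F=\mathcal C$ would give a profitable deviation.

Now let $i$ be the largest consolidator. Every other consolidator has $x_j\le1/2$, so $x_j/8\le s(x_j)\le x_j/2$. Therefore

$$\frac{Sx^2\xi}{8}\le Sx^2\sigma_i<\Big(1+\frac{1-x}2\Big)\Big(1+\frac x2\Big)\le\frac{25}{16}.\qquad∎$$

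### C.2 Proof of Corollary 1

In (a), Theorem 2 gives $x\to0$. For the largest consolidator, $\sigma_i\to\xi_0/2$, and (3) gives the bound. In (b), $\xi=1-x>1/3$, so $x\to0$ and (a) applies with $\xi_0=1$.

In (c), let $x'$ be the second-largest share. Then $x'^3\le x^2\xi\to0$. Inequality (3) for the largest consolidator, with $x\ge x'$ and $\sigma_i\ge s(x')$, implies

$$\frac{Sx'^2}{1+x'/2}\cdot\frac{s(x')}{1+s(x')}<1.$$

Hence $Sx'^3\le2+o(1)$.

For tightness, let $Q\to\infty$ through the integers. Give each consolidator stake $Q$, count $Q-1$, and budget $Q+1$. Assign the remaining stake to exhausted validators of stake one. Headroom holds because no validator is committed.

- For (a) and (b), let $S$ be the least multiple of $Q$ that is at least $Q(Q+1)f(\xi_0)$, and take $\lfloor\xi_0S/Q\rfloor$ consolidators.
- For (c), let $S=\lceil Q\sqrt{(Q+1)/2}\,\rceil$, and take two consolidators.

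Lemma 4(b) applies in each case, so Theorem 1(b) rationalizes the snapshot. ∎

### C.3 Proof of Theorem 3

Put $\epsilon=S^{-1/3}$, and assume without loss that $S$ is large. On $[0,1]$ we have $f\le1/3$ and $2/9\le f'\le1/2$. The size constraint defining $\xi^*$ reads $Q_ix_if(x(T))\le1$.

**Upper bound.** Let $i$ be the largest consolidator. If $x_i\ge\epsilon$, Theorem 2 gives $x(\mathcal C)\le x_i+13\epsilon$.

Otherwise all consolidators have shares below $\epsilon$, and $2\sigma_i\ge x(\mathcal C)-O(\epsilon)$. Since $\sigma_i/(1+\sigma_i)=f(2\sigma_i)$, inequality (3) gives

$$Q_ix_i\big[f(x(\mathcal C))-O(\epsilon)\big]<1.$$

Deleting consolidators of total share $O(\epsilon)$ therefore leaves a set, possibly empty, that is feasible for $\xi^*$. Thus $x(\mathcal C)\le\xi^*+O(\epsilon)$.

**Lower bound.** For a set $F$ of validators with $Q_i\ge2$, let its members run $Q_i-1$ identities and let everyone else run $Q_i$. The consolidators are exactly $F$. Headroom holds because $b_i^{Q_i-1}\ge3Q_i$. By Theorem 1(b), it suffices to check the test.

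If $F=\{i\}$, then $R_i$ is constant, and strict concavity in own stake gives $G_i<0$. This achieves $\max_ix_i$, unless all stakes are at most one, in which case $\max_ix_i=1/S$.

Next let $T$ attain $\xi^*$, and assume $\xi^*>2\epsilon$. Its members satisfy $x_i^2\le3/(S\xi^*)$, so $x_i<2\epsilon$. Delete members of total share between $2\epsilon$ and $4\epsilon$ to obtain $F$. For $i\in F$,

$$k_ix_if(x(F))\le\frac{f(x(F))}{f(\xi^*)}+\frac{x_i}3\le1-\frac{4\epsilon}3+\frac{2\epsilon}3<1.$$

Lemma 4(b) gives the test, and $x(F)\ge\xi^*-4\epsilon$. ∎

### C.4 Proof of Theorem 4

Unprimed quantities refer to the profile of largest counts. Primed quantities refer to any profile in the support. By Lemma 1(a), $S'\le S$. By Lemma 2, each $j\in\mathcal C$ has $Q_j'=\phi_j(S')$ and $Q_j=\phi_j(S)$.

Lemma 1(b) gives $Q_j'\ge Q_j$, and hence $x_j'\ge x_j$. Since $s$ increases on $[0,1/3]$, also $\sigma_j'\ge\sigma_j$. The function $x/(1+x/2)$ is increasing. So if (3) fails for $i\in\mathcal C$ at the profile of largest counts, it fails throughout the support.

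Let $i$ switch to the count $k=\lfloor Q_i\rfloor+1\le B_i$, which exceeds every count in its support. Where $Q_i'\ge k$, its stake remains feasible and optimal, so nothing changes. Where $Q_i'<k$, we have $\lfloor Q_i'\rfloor+1=k$. Lemmas 3 and 4(a) with $F=\mathcal C$ then give a strict gain. The second case includes the profile of largest counts, which has positive probability. This contradicts equilibrium. ∎

### C.5 Proof of Proposition 1

Take a large integer $n\ge400/\epsilon$ and then a much larger even integer $N$. Let $p(z)=\sqrt{N/z}$, and consider the following validators.

| Type | Number | $B$ | $c$ | $\kappa$ |
|---|---|---|---|---|
| Small | $N/2$ | $3/2$ | $1$ | $0$ |
| Operator | $n$ | $N$ | $1.01$ | $n/N$ |
| Leader | $1$ | $2N$ | $1-\mu$ | $0$ |

Here $\mu\in[0,0.05]$. Everyone except the leader runs one identity.

**Step 1: The leader's problem.** Consider a unit reward $P\in[0.95,1.1]$. A small validator demands $1$ for $P\le1$ and $3/2$ for $P\ge1+O(1/N)$. An operator demands $\max\{1,\,N(P-1.01)/(n+P^3/2)\}$. The leader's market-clearing stake is therefore $N[H(P)+O(1/n+n/N)]$, where

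$$H(P)=\begin{cases}P^{-2}-\frac12,&P\le1,\\ P^{-2}-\frac34-\max\{0,P-1.01\},&P>1.\end{cases}$$

The exception is an interval of length $O(1/N)$ above $P=1$, on which this stake is at most $N/2$. Since $H(1.1)<0$, every count gives $P<1.1$. A best count gives $P\ge0.95$, since the leader can exit.

Count $K$ earns at least the payoff from being fixed at stake $K$, by the proof of Lemma 1(c). A best count therefore earns at least $N\max\{\Pi(1),\Pi(1.04)\}$, up to an arbitrarily small multiple of $N$, where $\Pi(P)=(P-1+\mu)H(P)$. Here $\Pi(1)=\mu/2$ and $\Pi(1.04)>0.144(\mu+0.04)$.

**Step 2: Indifference.** On $[1.005,1.015]$ we have $\Pi\le(\mu+0.015)/4$. This is below $\Pi(1)$ for $\mu\ge0.017$ and below $\Pi(1.04)$ for $\mu\le0.017$, with a uniform gap. Every best count is thus *low*, with $P\le1.005$, or *high*, with $P\ge1.015$.

At $\mu=0$, low values of $P$ give $\Pi\le0.00125$, so the best counts are high. At $\mu=0.05$, high values give $\Pi\le\max\{0.09/4,\ 0.15\cdot0.145\}<0.025$, so the best counts are low.

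The values of $\mu$ with a low best count form a closed set, and so do those with a high best count. Both sets are nonempty and together they cover an interval, so they intersect. Fix $\mu$ in the intersection. The leader plays a low best count with probability $\epsilon$ and a high one otherwise.

**Step 3: The other validators.** A small validator earns at least $0.015$ in the high profile and loses at most $0.05$ in the low one. An operator earns $\Omega(N/n)$ in the high profile and loses $O(1)$ in the low one. Neither exits.

Suppose an operator with stake $Q$ and share $x\le1/n$ moves to $k\ge2$ identities. In the high profile, nothing changes if $k\le Q$. Otherwise it gains at most $(k-Q)(P-C'(Q))=(k-Q)Px/2\le k/n$. In the low profile it loses at least $0.005(k-1)\ge k/400$. The deviation is unprofitable because $\epsilon n\ge400$.

In both profiles, the small validators hold at least $N/2$ out of a total below $1.11N$. Both profiles are therefore admissible. In the high profile, every operator is a consolidator with share between $0.005/(n+1)$ and $1/n$. ∎

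## D Proof of Theorem 5

Take positive integers $a_1,\dots,a_n$ with sum $\Sigma$ and an integer target $t$ with $1\le t<\Sigma$. Deciding whether a subset sums to $t$ is NP-hard (Karp, 1972). Implied constants below depend only on $\rho$.

**Step 1: Construction.** Let $K\ge2$ be the least integer with $\rho(K-1)\ge K$. On $[0,\Sigma]$ define

$$U(Y)=\frac{Y}{12\Sigma}+\frac{\max\{0,\,1-|Y-t|\}}{12},\qquad g(Y)=\frac23(Y-\Sigma)-U(Y)+U(\Sigma).$$

The function $g$ has at most four linear pieces, with slopes in $[1/2,3/4]$, and $g(\Sigma)=0$.

Let $\eta=1/(\Lambda\Sigma^3)$ for a large integer constant $\Lambda$. Put $N=\eta^{-6}$ and $\alpha=2N^{3/2}$. A validator of *type* $(m,\theta)$ has $c=2N-m$ and $\kappa=\theta-1$. The game has the following validators.

- *Items.* Item $j$ has budget $K$, $\theta_j=2K/(3\eta a_j)$, and $m_j=K\theta_j-2K/3$.
- *Buffers.* Each piece $[Y_1,Y_2]$ of $g$, with slope $\lambda$, has a buffer. Its budget is $1+\eta(1-\lambda)(Y_2-Y_1)$, and it has $\theta=\lambda/(1-\lambda)\in[1,3]$ and $m=\theta+\eta g(Y_2)$.
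- *Entrant.* It has budget $1$, $\theta=1$, and $m=-\eta/4$.
- *Anchors.* Two validators have $c=1$ and $\kappa=0$. Their integer budgets differ by at most one and make the integer parts of all budgets sum to $N$.

All coefficients are valid and have polynomial length. Each buffer's budget is below $\min\{2,\rho\}$. The total stake never exceeds $N+\eta\Sigma$.

**Step 2: Reduction to binary choices.** The anchors are cheap. By Lemma 1(d), their best counts are exactly those at which they stake their budgets, whatever the others do. Fix such counts. All resulting profiles are admissible.

An active buffer can stake one unit. Since $p(N+y)\ge2N-y$, it earns at least $(\theta+1)/2-O(\eta\Sigma)>0$. Activity is therefore strictly best for every buffer.

An item with count at most $K-2$ stakes less than $K-1$, by the minimality of $K$. On $[0,K-1]$ its marginal reward is at least $2N-O(1)$, and its marginal cost is at most $2N-\theta_j+O(1)$. Since $\theta_j$ is large, Lemma 1(c) shows that count $K-1$ is strictly better.

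It remains to study the game in which the entrant is in or out and each item chooses count $K-1$ or $K$. We say that an item with count $K$ *splits*. Let $Y$ be the total weight of the splitting items.

**Step 3: Linearization.** Write the total as $N+y$, where $|y|\le n+1$. For $0\le q\le K$,

$$p(N+y)=2N-y+O(n^2/N),\qquad\mathcal M(q,N+y)=2N-y-q+O(n^2/N).$$

Consider the linear model in which type $(m,\theta)$ demands the projection of $(m-y)/\theta$ and earns $q(m-y)-(\theta-1)q^2/2$. Since $\theta\ge1$, true and linear demands differ by $O(n^2/N)$.

Linear demands are nonincreasing and 1-Lipschitz in $y$. The two resets therefore differ by $O(n^3/N)$ in the total and in each stake. Payoffs differ by $O(n^3/(\eta N))=O(\eta^4)$. Every comparison below has a margin of $\Omega(\eta/\Sigma)$, so we may work in the linear model.

An item that does not split falls short of $K$ by at most $2\eta a_j$. Hence $y=O(\eta\Sigma)$ when the entrant is in, and $y=-1+O(\eta\Sigma)$ when it is out. In both cases $y+2K/3\ge1/4$, and the shortfall is

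$$\delta_j=\frac{y+2K/3}{\theta_j}=\eta a_j\Big(1+\frac{3y}{2K}\Big).$$

Suppose item $j$ splits and the total rises by $\Delta$. Using $m_j-y=\theta_j(K-\delta_j)$, its gain is

$$K(\delta_j-\Delta)-\frac{\theta_j+1}2\,\delta_j^2=K(\delta_j-\Delta)-\frac{\delta_j}2\Big(y+\frac{2K}3\Big)-\frac{\delta_j^2}2.\tag{8}$$

**Step 4: The entrant is out.** All buffers stake their budgets before and after a split. Only other items respond, so

$$0\le\delta_j-\Delta\le\Delta\sum_l\frac1{\theta_l}=O(\eta\Sigma)\,\delta_j.$$

The gain (8) is at most $\delta_j(O(\eta\Sigma)-1/8)=-\Omega(\eta)$. Every item strictly prefers not to split.

**Step 5: The entrant is in.** Let $E(y)$ be the buffers' total demand in excess of their lower bounds. By construction,

$$E(\eta g(Y))=\eta\int_Y^\Sigma\big(1-g'(v)\big)\,dv=\eta\big(\Sigma-Y+g(Y)\big).$$

Market clearing reads $y=E(y)-\eta(\Sigma-Y)+O(\eta^2\Sigma^2)$. Since $E$ is nonincreasing,

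$$y=\eta g(Y)+O(\eta^2\Sigma^2).$$

The entrant earns $-\eta/4-y$. This is negative if $Y=\Sigma$. It is positive if $Y\le\Sigma-1$, because then $g(Y)\le-1/2$. Substituting into (8), item $j$ gains

$$K\eta\,\big[U(Y+a_j)-U(Y)\big]+O(\eta^2\Sigma^2)\tag{9}$$

by splitting. The error is $O(\eta/(\Lambda\Sigma))$. For large $\Lambda$, the bracket determines the sign whenever its absolute value is at least $1/(12\Sigma)$.

**Step 6: Equivalence.** Consider a pure equilibrium. If the entrant were out, Step 4 would give $Y=0$, and entry would be profitable. So the entrant is in, $Y<\Sigma$, and some item $j$ does not split. If $Y\ne t$, then $U(Y+a_j)-U(Y)\ge1/(12\Sigma)$, and $j$ gains by splitting. Hence $Y=t$.

Conversely, suppose a subset has weight $t$. Let exactly its items split, and let the entrant be in. The entrant earns a positive payoff. Every integer $Y'\ne t$ in $[0,\Sigma]$ satisfies

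$$U(t)-U(Y')\ge\frac1{12}-\frac{\Sigma-t}{12\Sigma}\ge\frac1{12\Sigma}.$$

By (9), no item gains by splitting or merging. With Step 2, this is an admissible pure equilibrium. ∎
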